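\documentclass[aip,cha,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Synchrony suppression under an unknown drifting phase shift:
phase-conjugate feedback and a square-root law for the stimulation power}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Feedback suppression of synchrony depends on the phase shift with which stimulation acts on an ensemble. This shift is unknown and may drift, and adaptive schemes search for it while synchrony returns. We construct a linear randomized feedback, with one scalar measurement and one scalar input, in which the unknown phase cancels. We analyze it for $N$ nearly identical, weakly and globally coupled limit-cycle oscillators with phase noise, assuming that stimulation and measurement reach all harmonics up to the order beyond which noise dominates the coupling. The response to stimulation may vary, even by jumps, at any rate $v\ge1$ (in units of the coupling) up to a small fixed fraction of the oscillation frequency. The controller knows only this frequency and \textit{a priori} bounds. We prove that, from any initial phases, the mean square of the mean field falls exponentially to $O(1/N)$ and the stimulation power to $O(\sqrt v/N)$, and that both bounds then hold for all time. For identical noisy Kuramoto oscillators above threshold we prove a matching lower bound, valid even for controllers that observe every unit. The best worst-case long-run sum of the two quantities is of order $\min\{1,\sqrt v/N\}$.
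\end{abstract}

\maketitle

\begin{quotation}
An unwanted collective rhythm, such as the one associated with Parkinsonian tremor, can in principle be suppressed by a feedback that fades away together with the rhythm. Success creates a new difficulty. A nearly silent controller learns little about the population, so it may not notice that its calming action has turned into an exciting one. We show how to avoid this for weakly coupled noisy oscillators. The controller plays the measured signal back in reverse, records the echo, and plays the echo back in reverse as well. As in a phase-conjugate mirror, the distortion of the second passage undoes that of the first. The power required grows only as the square root of the rate at which the population changes. For the Kuramoto model, no controller can do better by more than a constant factor.
\end{quotation}

\section{Introduction}

Desynchronization of a large oscillator population by a common stimulus is a standard model of deep brain stimulation \cite{Tass}. Rosenblum and Pikovsky \cite{RP} and Tukhlina \textit{et al.} \cite{Tukhlina} proposed mean-field feedbacks that decay to the level of finite-size fluctuations once synchrony is gone. Such a feedback has to be tuned to the phase shift $\beta$ with which the stimulus acts on the collective mode.

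Montaseri, Yazdanpanah, Pikovsky, and Rosenblum \cite{MYPR} posed the problem of vanishing control when $\beta$ is unknown and depends on time. Their controller turns a phase shifter for as long as a collective oscillation is detected. They gave a local analysis for the Stuart--Landau amplitude equation with constant $\beta$, and studied ensembles and varying $\beta$ numerically. In that scheme the return of synchrony is what drives the adaptation. The speed of the shifter is at most $2k_\alpha$ times the filtered amplitude, where $k_\alpha$ is an adaptation constant. To keep up with a phase that turns at rate $v$, the mean amplitude must therefore be at least $v/(2k_\alpha)$, however large the ensemble is. The pulsatile version of the method also produces a temporary increase of synchrony during adaptation, and its removal is named in Ref.~\onlinecite{R20} as a direction for further work.

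This leaves a basic question. Can synchrony and stimulation both stay at the finite-size level while $\beta$ keeps changing, and what is the least power needed? We answer the first part positively for a general class of weakly coupled oscillators with phase noise (Theorem~\ref{th1}). The proof treats the finite ensemble itself, including its amplitude variables, for all initial phases and all times. For the noisy Kuramoto model we answer the second part up to a constant factor (Theorem~\ref{th2} and Corollary~\ref{cor}).

The analytical results on desynchronization known to us need information about how the input acts. Franci \textit{et al.} \cite{Franci} and Ozawa and Kori \cite{OK} study phase oscillators under a fixed mean-field feedback. Yang \textit{et al.} \cite{Yang} treat general phase-reduced networks, with inputs that depend on the individual phases and a response curve of fixed sign. The closest finite-$N$ estimate is due to Kalise, Moschen, and Pavliotis \cite{KMP}. They keep noisy interacting particles within sampling error of an unstable equilibrium of a known gradient model, for initial states near that equilibrium and for times exponential in $N$.

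In control theory, unknown input directions are classically handled by Nussbaum gains \cite{Nussbaum}. Miller \cite{Miller} showed that a linear periodic controller with probing can tolerate rapidly varying parameters of a linear plant; see also Ref.~\onlinecite{Simard}. Randomized minimax controllers for an unknown input vector appear in Ref.~\onlinecite{Rantzer}. Our design belongs to this family. It also borrows from time-reversal mirrors \cite{Fink}, from the use of time reversal to apply the adjoint of an unknown system \cite{Wahlberg}, and from act-and-wait stimulation \cite{Ratas}. What we add is a controller of this kind that works globally for a nonlinear ensemble, uniformly in its size, and whose cost has the optimal dependence on the drift rate.

Section~\ref{problem} describes the ensembles and Section~\ref{design} the controller. Stability is proved in Section~\ref{stability} and optimality in Section~\ref{kuramoto}. The computation for a single stimulation cycle is in the Appendix.

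\section{Desynchronization under drift as a control problem}
\label{problem}

We measure time in units of the inverse coupling strength. Weak coupling then means that the oscillation frequency $\Omega$ is large. Unit $j=1,\dots,N$ has the state $x_j=(\theta_j,r_j)$, where $\theta_j\in\T=\mathbb R/2\pi\mathbb Z$ is its phase and the vector $r_j$, with $|r_j|\le1$, is its deviation from the limit cycle. The equations are
\begin{align}
d\theta_j&=(\Omega+\omega_j+V_j)\,dt+\sqrt{2D}\,dW_j,
\qquad V_j=p_j(x_j)\cdot X+b_j(t,x_j)\,u, \label{phase}\\
\dot r_j&=\Omega f_j(x_j)+\tilde p_j(x_j)X+\tilde b_j(t,x_j)\,u, \label{ampl}\\
X&=\frac1N\sum_j q_j(x_j),\qquad m=m_0+\frac1N\sum_j h_j(x_j). \label{out}
\end{align}
Here $W_j$ are independent Wiener processes and $X$ is a real vector of mean fields. The stimulation $u$ and the measurement $m$ are real scalars, and $m_0$ is an unknown constant. Apart from the noise, this is the form taken by weakly coupled oscillators in phase--amplitude coordinates near their stable cycles, with no truncation or averaging. That the noise acts only on the phases is an assumption of our model. Pure phase models are included by omitting $r_j$.

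We fix a bound $L\ge1$ and assume the following.

\begin{itemize}
\item[(A1)] \textit{Stable cycles.} We have $|\omega_j|\le L$, $L^{-1}\le D\le L$, $\dim X\le L$, and $r\cdot f_j(\theta,r)\le-|r|^2/L$. All coefficient functions are deterministic, measurable in $t$, bounded by $L$, and $L$-Lipschitz in $x$. The mean field is counted from its incoherent value, so that $\sum_j\int_\T q_j(\theta,0)\,d\theta=0$.
\item[(A2)] \textit{Nearly identical units.} There are functions $p,q,h,b(t,\cdot)$ on $\T$ with $C^2$ norms at most $L$ and $\int_\T q=0$. The restrictions of $p_j,q_j,h_j,b_j(t,\cdot)$ to $r=0$ differ from them by at most $L/\Omega$ in $C^2$.
\item[(A3)] \textit{Drift rate.} On every closed time interval of length one, the total variation of $t\mapsto b(t,\cdot)$ in the supremum norm is at most $v$.
\end{itemize}

The function $b$ is the phase response curve to the stimulation. Assumption (A3) allows its whole shape to change, continuously or by jumps.

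We write $b=\sum_l\hat b_le^{il\theta}$, and similarly for the other functions. The phase of $in\hat h_n\overline{\hat b_n}$ plays the role of $\beta$ for the $n$th harmonic. Higher harmonics matter because they can produce clusters. The coupling contributes
\[
\xi_n=\re\big(in\,\overline{\hat p_n}\cdot\hat q_n\big)
\]
to the growth rate of harmonic $n$, where the dot product is bilinear. Our controller acts on $M$ harmonics with a gain $g>0$, and these must be large enough in the following sense.

\begin{itemize}
\item[(A4)] \textit{Sufficient gain.} For all $t$,
\[
\sum_{n\ge1}\frac{\max\{\lambda_n(t),0\}}{n^2}\le\frac D4,
\qquad
\lambda_n(t)=\xi_n-g\,n^2|\hat b_n(t)\hat h_n|^2\,\mathbf 1_{n\le M}.
\]
\end{itemize}

This condition does not involve the phases of $\hat b_n$ or $\hat h_n$. Since $|\xi_n|\le L^2/n^3$, it holds for every coupling allowed by (A2) if $M\ge L$, $|\hat b_n(t)\hat h_n|\ge b_*>0$ for $n\le M$, and $g\ge L^2/b_*^2$. For sinusoidal coupling, $M=1$ is enough.

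The ensemble starts at time $t=-1$ from an arbitrary state, for example a fully synchronous one. The stimulation is switched on at $t=0$.

\section{Designing a phase-conjugate stimulation}
\label{design}

Let $\tau$ be an integer multiple of the period $2\pi/\Omega$ and put $t_k=4k\tau$. The cycle $[t_k,t_{k+1})$ consists of four consecutive windows $I_1,\dots,I_4$ of length $\tau$. In each cycle the controller draws fresh independent numbers $\sigma_1,\dots,\sigma_M$, uniformly from $\{1,i,-1,-i\}$. It then performs four steps, with $n=1,\dots,M$.

\begin{enumerate}
\item \textit{Listen.} On $I_1$ set $u=0$ and compute $a_n=\tau^{-1}\int_{I_1}m(t)e^{-in\Omega t}dt$.
\item \textit{Probe.} On $I_2$ apply $u=2\re\sum_nU_ne^{in\Omega t}$, where
\begin{equation}\label{probe}
U_n=\tau^{-1/4}\,\sigma_n\,\overline{a_n}.
\end{equation}
\item \textit{Listen.} On $I_3$ set $u=0$ and compute $a'_n=\tau^{-1}\int_{I_3}m(t)e^{-in\Omega t}dt$.
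\item \textit{Act.} On $I_4$ apply $u=2\re\sum_nU'_ne^{in\Omega t}$, where
\begin{equation}\label{act}
U'_n=-4g\,\tau^{-3/4}\,\sigma_n\,\overline{(a'_n-a_n)}.
\end{equation}
\end{enumerate}

For given $\sigma_n$ the map $m\mapsto u$ is linear over the reals, and it keeps no memory from one cycle to the next. It ignores $m_0$, never measures while stimulating, and delivers zero net charge in each window.

The design is motivated by the following rough calculation. The probe changes the measured amplitude by about $\tau G_nU_n$, where $G_n=in\hat h_n\overline{\hat b_n}$ is unknown. Equation~\eqref{act} then gives $U_n'\approx-4g\overline{G_n}a_n$. This second stimulus changes the amplitude by $-4\tau g|G_n|^2a_n$, which is a damping whatever the phase of $G_n$. The random factors remove, on average, the direct effect of the probe and the mixing of harmonics that occurs far from incoherence.

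The powers of $\tau$ come from a balance. At the finite-size level, a probe with gain $A$ has power of order $A^2/N$. Its echo contains noise of size $\sqrt{\tau/N}$ and must be amplified by a factor of order $1/(A\tau)$, which costs the power $1/(A^2\tau N)$. The sum is smallest for $A=\tau^{-1/4}$, and drift limits $\tau$ to order $1/v$.

We now state the exact result. Let $\varphi_j=\theta_j-\Omega t$, and let $Z_n(\varphi)=N^{-1}\sum_je^{in\varphi_j}$ be the order parameters.

\begin{theorem}\label{th1}
For every $L,M,g$ there are constants $\eta\in(0,1)$ and $C$ with the following property. Let $v\ge1$ and $\Omega\ge4\pi v/\eta^5$, and let $\tau$ be a multiple of $2\pi/\Omega$ in $[\eta^4/(2v),\,\eta^4/v]$. Put
\[
\varepsilon(t)=e^{-t/(8L)}+\frac1N .
\]
Then for every $N$, every ensemble satisfying (A1)--(A4), every initial state, and all $t\ge0$, the feedback \eqref{probe}, \eqref{act} gives
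\begin{align}
\E|X(t)|^2+\sup_{n\ge1}n^{-2}\,\E|Z_n(\varphi(t))|^2&\le C\varepsilon(t), \label{res1}\\
\E\,u(t)^2&\le C\sqrt v\,\varepsilon(t), \label{res2}\\
\E|r_j(t)|^2+\E\Big|\int_t^{t+1}V_j\,ds\Big|^2&\le C\varepsilon(t)\qquad(j=1,\dots,N). \label{res3}
\end{align}
\end{theorem}

Thus after a time of order $\log N$ the ensemble is at the finite-size level in mean square. It remains there even if the polarity of the stimulation is suddenly reversed. By \eqref{res3}, the units are not quenched: over a unit of time, each moves like an isolated oscillator up to an error of order $N^{-1/2}$. Drift slower than $v=1$ is covered by taking $v=1$.

\section{Stability analysis}
\label{stability}

We write $\|Y\|=(\E|Y|^2)^{1/2}$. In this section and in the Appendix, constants $C$ depend only on $L,M,g$. They do not depend on $\eta$, which is taken small and is fixed at the end. The choice of $\tau$ gives
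\begin{equation}\label{small}
\tau^{1/4}\le\eta,\qquad \frac1{\Omega\tau}\le\eta,\qquad v\tau\le\eta^4 .
\end{equation}
By $\E_k$ we denote expectation conditional on the history up to $t_k$. This history does not include the numbers $\sigma_n$ of cycle $k$.

\subsection{The effect of one cycle}

Call $O(\varphi)=N^{-1}\sum_j\phi_j(\varphi_j)$ a \textit{collective variable} if the functions $\phi_j:\T\to\mathbb C$ are deterministic, are $1$-Lipschitz, and have zero mean. An example is $Z_n/n$. With $R=\max_j|r_j|$, we measure the distance from incoherence by $\rho_k$, where
\begin{equation}\label{rho}
\rho_k^2=\frac1N+\sup_O\|O(\varphi(t_k))\|^2+w_k,\qquad w_k=\tau^{-3/2}\|R(t_k)\|^2 .
\end{equation}
The drift during cycle $k$ is
\[
\nu_k=\sup_{t_k\le t\le t_{k+1}}\ \sup_\theta|b(t,\theta)-b(t_k,\theta)|\le2L .
\]
Finally, define the real vector field
\begin{equation}\label{F}
F^k_j(\varphi)=\sum_{l\ne0}c_l\,Z_l(\varphi)e^{-il\varphi_j},\qquad
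c_l=\overline{\hat p_l}\cdot\hat q_l+igl\,|\hat b_l(t_k)\hat h_l|^2\,\mathbf 1_{|l|\le M}.
\end{equation}
It is the averaged coupling plus a repulsive term. We have $\sum_l l^2|c_l|\le C$ and $\re(inc_n)=\lambda_n(t_k)$. In particular, $\|F_j^k(\varphi(t_k))\|\le C\rho_k$.

\begin{lemma}\label{cycle}
If $\eta$ is small enough, the solution stays in the region $|r_j|\le1$, and $w_0\le C$. For every $k$, $j$, collective variable $O$, and $t\in[t_k,t_{k+1})$,
\begin{gather}
\|X(t)\|+\|O(\varphi(t))\|+\|R(t)\|\le C\rho_k,\qquad
\|u(t)\|\le C\tau^{-1/4}\rho_k, \label{La}\\
w_{k+1}\le C\eta^2\rho_k^2, \label{Lw}\\
\|F_j^k(\varphi(t))-F_j^k(\varphi(t_k))\|\le C\eta\rho_k, \label{Lb}\\
\Big\|\frac1{4\tau}\,\E_k\int_{t_k}^{t_{k+1}}V_j\,dt-F_j^k(\varphi(t_k))\Big\|\le C(\eta+\nu_k)\rho_k. \label{Lc}
\end{gather}
\end{lemma}

The proof is in the Appendix. Every error in the lemma is proportional to $\rho_k$. This is why the approximation remains useful for all times and down to the level $N^{-1/2}$.

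\subsection{Shadow phases}

The force $V_j$ is close to $F_j^k$ only on average. We collect the difference in auxiliary variables $\zeta_j$. Set $\zeta_j(0)=0$ and, during cycle $k$,
\begin{equation}\label{zeta}
\dot\zeta_j=V_j-F_j^k(\varphi(t_k))-\zeta_j(t_k).
\end{equation}
Let $z_k=\max_j\|\zeta_j(t_k)\|^2$. Integration over the cycle gives
\[
\zeta_j(t_{k+1})=(1-4\tau)\zeta_j(t_k)+4\tau B_j+\mathcal M_j .
\]
Here $B_j$ is the expression inside the norm in \eqref{Lc}, and $\mathcal M_j=\int V_j\,dt-\E_k\int V_j\,dt$. By \eqref{La}, $\|\mathcal M_j\|\le C\tau^{3/4}\rho_k$. Moreover, $\mathcal M_j$ is orthogonal to the other two terms. Convexity of the square, together with $\tau^{1/2}\le\eta^2$ and $\nu_k^2\le2L\nu_k$, yields
\begin{equation}\label{zrec}
z_{k+1}\le(1-4\tau)z_k+C\tau(\eta^2+\nu_k)\rho_k^2 .
\end{equation}
Within the cycle we have
\begin{equation}\label{zin}
\|\zeta_j(t)\|\le\sqrt{z_k}+C\tau^{3/4}\rho_k .
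\end{equation}

The shadow phases $\psi=\varphi-\zeta\in\T^N$ obey
\begin{equation}\label{psi}
d\psi_j=A_j\,dt+\sqrt{2D}\,dW_j,\qquad A_j=\omega_j+F_j^k(\varphi(t_k))+\zeta_j(t_k).
\end{equation}
Their drift $A$ is bounded and is determined at the start of the cycle. Write $A_j=\omega_j+F_j^k(\psi(t))+e_j(t)$. From \eqref{F},
\[
|F_j^k(\varphi)-F_j^k(\psi)|\le C\Big(|\zeta_j|+\frac1N\sum_{j'}|\zeta_{j'}|\Big).
\]
Combining this with \eqref{Lb} and \eqref{zin}, we obtain
\begin{equation}\label{e}
\|e_j(t)\|^2\le C(z_k+\eta^2\rho_k^2).
\end{equation}

\subsection{Entropy balance}

Let $\varrho$ be the density of $\psi(t)$ with respect to the uniform probability measure on $\T^N$, and put
\[
H(t)=\int\varrho\log\varrho,\qquad \mathcal I(t)=\int\frac{|\nabla\varrho|^2}{\varrho},\qquad s_k=\frac{H(t_k)}N .
\]
The entropy of the joint law is a standard tool for mean-field systems \cite{JW}. Our treatment of the frozen drift follows the analysis of the Langevin algorithm in Ref.~\onlinecite{VW}. We use the logarithmic Sobolev inequality $2H\le\mathcal I$. It holds on the circle \cite{Weissler}, and hence on $\T^N$ by tensorization.

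First, $s_0\le C$. Indeed, $|V_j|\le L^2$ on $[-1,0]$. By Girsanov's theorem, the law of the phases at $t=0$ has relative entropy at most $CN$ with respect to that of uncoupled phases. The latter law has a density bounded by $C^N$.

For $t\in(t_k,t_{k+1}]$, Eq.~\eqref{psi} shows that $\varrho$ is a mixture of heat kernels. It is therefore smooth and positive, and it satisfies
\[
\partial_t\varrho=D\nabla^2\varrho-\dv\big(\varrho\,\E[A\mid\psi(t)=\cdot\,]\big).
\]
The entropy does not jump upwards at $t_k$. To see this, compare the joint law of $\psi(t_k)$ and the subsequent increment with the product of the uniform law and the centered Gaussian law. This gives $H(t)\le H(t_k)+(t-t_k)\E|A|^2/(4D)$.

Integration by parts, in which the constants $\omega_j$ drop out, now gives
\begin{equation}\label{Hdot}
\dot H=-D\mathcal I-\E\dv F^k(\psi)+\E[e\cdot\nabla\log\varrho(\psi)].
\end{equation}
The identity $\sum_j\partial_j(Z_le^{-il\psi_j})=il(1-N|Z_l|^2)$ implies
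\[
-\dv F^k=2\sum_{n\ge1}\lambda_n(t_k)\big(N|Z_n|^2-1\big).
\]
Put $y_n=N\E|Z_n(\psi)|^2$. The vector field with components $\im(Z_ne^{-in\psi_j})$ has divergence $n(1-N|Z_n|^2)$ and squared length at most $N|Z_n|^2$. Integration by parts and the Cauchy--Schwarz inequality give $n(y_n-1)\le\sqrt{\mathcal Iy_n}$. Hence $0\le y_n\le2+\mathcal I/n^2$, and by (A4),
\[
-\E\dv F^k(\psi)\le\frac D2\,\mathcal I+2\sum_n|\lambda_n(t_k)|\le\frac D2\,\mathcal I+C .
\]
The last term of \eqref{Hdot} is at most $D\mathcal I/4+D^{-1}\sum_j\|e_j\|^2$. Using \eqref{e} and $\mathcal I\ge2H$, we find
\[
\dot H\le-\frac D2H+C+CN(z_k+\eta^2\rho_k^2).
\]
For small $\eta$ we have $e^{-2D\tau}\le1-\tau/L$, so integration over the cycle gives
\begin{equation}\label{srec}
s_{k+1}\le(1-\tau/L)s_k+C\tau\big(N^{-1}+z_k+\eta^2\rho_k^2\big).
\end{equation}

The entropy in turn controls all collective variables. By Hoeffding's inequality there is an absolute constant $c>0$ such that the uniform average of $e^{cN|O|^2}$ is at most $2$. The entropy inequality $\int\varrho\,\Phi\le H+\log\int e^{\Phi}$ then gives $cN\|O(\psi)\|^2\le H+\log2$. Since $|O(\varphi)-O(\psi)|\le N^{-1}\sum_j|\zeta_j|$, we conclude that
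\begin{equation}\label{rhorec}
\rho_k^2\le C(N^{-1}+s_k+z_k)+w_k .
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

Let $C_1\ge1$ be a common constant for \eqref{Lw}, \eqref{zrec}, \eqref{srec}, and \eqref{rhorec}. Put $C_2=4LC_1^2+2$ and
\[
\mathcal V_k=s_k+C_1z_k+C_2\tau w_k .
\]
Then $\mathcal V_0\le C$. Adding the three recursions gives
\[
\mathcal V_{k+1}-\mathcal V_k\le-\frac\tau Ls_k-3C_1\tau z_k-C_2\tau w_k+\frac{C_1\tau}N
+\tau\big(C_3\eta^2+C_1^2\nu_k\big)\rho_k^2,
\]
where $C_3=C_1(1+C_1+C_2)$. We substitute \eqref{rhorec}. If $C_3\eta^2\le1$, then $C_3\eta^2+C_1^2\nu_k\le C_2/2$, so at least half of the negative term in $w_k$ survives. Therefore
\begin{equation}\label{Vrec}
\mathcal V_{k+1}\le\Big[1-\frac\tau L+C\tau(\eta^2+\nu_k)\Big]\mathcal V_k+\frac{C\tau}N .
\end{equation}

Consider consecutive cycles of total duration $T$. By (A3), the sum of their $\nu_k$ is at most $v(1+T)$. By \eqref{small}, the product of the corresponding brackets in \eqref{Vrec} is at most
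\[
\exp\Big[-\frac T{4L}+C\eta^2T+C\eta^4(1+T)\Big]\le2e^{-T/(8L)}
\]
for small $\eta$. Iterating \eqref{Vrec} gives $\mathcal V_k\le C\varepsilon(t_k)$.

Next, \eqref{rhorec} and \eqref{Lw} give $\rho_0^2\le C$ and $\rho_{k+1}^2\le C\varepsilon(t_{k+1})+C_1\eta^2\rho_k^2$. For small $\eta$ we have $C_1\eta^2\le1/4$ and $\varepsilon(t_k)\le2\varepsilon(t_{k+1})$. By induction, $\rho_k^2\le C\varepsilon(t_k)$.

We now fix $\eta$. Estimates \eqref{res1} and \eqref{res2}, and the bound on $r_j$, follow from \eqref{La} and $\tau^{-1/2}\le\sqrt{2v}/\eta^2$. The remaining part of \eqref{res3} follows by integrating \eqref{zeta} over $[t,t+1]$ and using \eqref{zin}. \hfill$\square$

\section{Applying the stimulation to Kuramoto oscillators: the price of drift}
\label{kuramoto}

We now show that the factor $\sqrt v$ is unavoidable. Consider identical noisy Kuramoto oscillators above the synchronization threshold, $K>2D>0$:
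\begin{equation}\label{kur}
d\theta_j=\big[\Omega+\im(\Xi e^{-i\theta_j})\big]dt+\sqrt{2D}\,dW_j,\qquad
\Xi=KZ+e^{i\beta(t)}u,\qquad m=\re Z .
\end{equation}
In this section $Z_n=N^{-1}\sum_je^{in\theta_j}$ and $Z=Z_1$. This is a microscopic counterpart of the controlled amplitude equation of Ref.~\onlinecite{MYPR}. It has the form \eqref{phase}, \eqref{out} with
\[
q=(\cos\theta,\sin\theta),\quad p=K(-\sin\theta,\cos\theta),\quad b=\sin(\beta-\theta),\quad h=\cos\theta .
\]
Here $\xi_1=K/2$, $\xi_n=0$ for $n\ge2$, and $|\hat b_1\hat h_1|^2=1/16$. If $\beta$ is $v$-Lipschitz, then (A1)--(A4) hold with $M=1$, $g=8K$, and $L$ depending only on $K$ and $D$.

A \textit{controller} is now any bounded, progressively measurable rule that computes $u(t)$ from the past of all $N$ phases and from an independent random seed, with $u=0$ for $t<0$. The bound on $u$ is arbitrary. The rule may depend on $K,D,\Omega,N,v$ and the time horizon, but not on $\beta$. By Girsanov's theorem the closed loop has a unique weak solution. We fix any initial state and define the cost
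\[
P_T=\frac1T\int_0^T\E\big(|Z|^2+u^2\big)\,dt .
\]

\begin{theorem}\label{th2}
There are $c,C_0>0$, depending only on $K$ and $D$, with the following property. For all $N\ge1$, $v\ge1$, $\Omega$, and $T\ge C_0N$, and for every controller, there is a deterministic $v$-Lipschitz function $\beta$ for which
\[
P_T\ge c\min\{1,\sqrt v/N\}.
\]
\end{theorem}

The proof has two parts. To counter the instability, the stimulation must be correlated with $e^{i\beta}$. But this correlation is limited by the stimulation energy spent during the last $2\pi/v$ units of time. The second part uses Le Cam's two-point method, which also underlies regret lower bounds in linear-quadratic control \cite{CCK}.

\textit{Proof.} Constants now depend only on $K$ and $D$. Let $\ell=\pi/v$, let $\gamma_{-1},\gamma_0,\dots$ be independent fair bits, and put
\[
\beta(t)=\pi\sum_{k\ge-1}\gamma_k\min\{1,\max\{0,\,t/\ell-k\}\}.
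\]
Every realization is $v$-Lipschitz. In this proof $\E$ includes the average over the bits. We write $\langle Y\rangle=T^{-1}\int_0^T\E Y\,dt$ and $P=\langle|Z|^2+u^2\rangle$. Some realization has $P_T\ge P$, so it suffices to bound $P$ from below.

\textit{Step 1: the necessary correlation.} By It\^o's formula,
\begin{equation}\label{dZ}
dZ_n=\Big[(in\Omega-Dn^2)Z_n+\frac n2\big(\Xi Z_{n-1}-\overline\Xi Z_{n+1}\big)\Big]dt
+\frac{in\sqrt{2D}}N\sum_je^{in\theta_j}dW_j .
\end{equation}
For $n=1$ and $n=2$ this gives
\begin{align*}
\frac d{dt}\E|Z|^2&\ge\frac{2D}N-C\,\E\big(|Z|^2+u^2\big),\\
\frac d{dt}\E|Z_2|^2&\le-4D\,\E|Z_2|^2+\frac{\E|\Xi|^2}D+\frac{8D}N .
\end{align*}
Averaging over $[0,T]$ with $T\ge N/D$, we obtain in turn
\begin{equation}\label{floor}
\frac1N\le CP,\qquad \langle|Z_2|^2\rangle\le CP .
\end{equation}

Put $Q=|Z|^2+1/N$ and $x=1/(NQ)\in(0,1]$. The martingale part of $Z$ satisfies $dZ\,d\overline Z=(2D/N)\,dt$ and $(dZ)^2=-(2D/N)Z_2\,dt$. The drift of $\log Q$ is therefore
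\[
(K-2D)(1-x)+2Dx^2+(2Dx-K)\frac{\re(\overline Z^{\,2}Z_2)}Q+\re\big(e^{i\beta}Y\big),
\]
where
\[
Y=\frac{u\,(\overline Z-Z\overline{Z_2})}Q,\qquad |Y|\le\frac{2|u||Z|}Q\le\sqrt N\,|u| .
\]
Since $K>2D$, the sum of the first two terms has a minimum $c_0>0$ on $0\le x\le1$. The third term is at most $K|Z_2|$ in absolute value. The values of $\log Q$ lie in an interval of length $\log(N+1)\le N$. For $T\ge2N/c_0$, averaging and \eqref{floor} yield
\begin{equation}\label{need}
\frac{c_0}2\le C\sqrt P+\big|\langle e^{i\beta}Y\rangle\big| .
\end{equation}

\textit{Step 2: the available correlation.} Fix $t\in[0,T]$ and choose $k\ge-1$ with $(k+1)\ell\le t<(k+2)\ell$. Fix all bits except $\gamma_k$. Let $\mathbb P^0$ and $\mathbb P^1$ be the joint laws of the seed and the phases up to time $t$, for $\gamma_k=0$ and $\gamma_k=1$. Let $\E^0,\E^1$ be the corresponding expectations and $\bar\E=(\E^0+\E^1)/2$.

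The two values of $e^{i\beta(t)}$ are opposite, whereas $Y(t)$ is the same function of the observations in both cases. The two drifts in \eqref{kur} agree before time $k\ell$. Afterwards they differ by at most $2|u|$ in each coordinate. By Girsanov's theorem, the relative entropy of $\mathbb P^a$ with respect to $\mathbb P^{1-a}$ is at most $(N/D)\,\E^a\int_{t-2\ell}^tu^2ds$ for $a=0,1$. Each of these entropies bounds the squared Hellinger distance, so
\[
\mathsf h^2:=\int\big(\sqrt{d\mathbb P^0}-\sqrt{d\mathbb P^1}\big)^2\le\frac ND\,\bar\E\int_{t-2\ell}^tu^2ds .
\]
By the Cauchy--Schwarz inequality,
\[
\big|\bar\E[e^{i\beta(t)}Y(t)]\big|=\tfrac12\big|\E^0Y(t)-\E^1Y(t)\big|
\le\mathsf h\,\big(\bar\E|Y(t)|^2\big)^{1/2}.
\]
We insert $|Y|\le\sqrt N|u|$, average over the other bits and over $t$, and apply the same inequality again. The result is
\begin{equation}\label{have}
\big|\langle e^{i\beta}Y\rangle\big|\le N\sqrt{\frac{2\ell}D}\,\langle u^2\rangle
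=N\sqrt{\frac{2\pi}{Dv}}\,\langle u^2\rangle .
\end{equation}
By \eqref{need} and \eqref{have}, either $P\ge c$ or $\langle u^2\rangle\ge c\sqrt v/N$. \hfill$\square$

\begin{corollary}\label{cor}
For the ensemble \eqref{kur} with $K>2D>0$ there are $c,C,C_0>0$, depending only on $K$ and $D$, such that for all $N\ge1$, $1\le v\le c\,\Omega$, and $T\ge C_0N$,
\[
c\min\Big\{1,\frac{\sqrt v}N\Big\}\le\inf_{\mathrm{controllers}}\ \sup_{|\dot\beta|\le v}P_T\le C\min\Big\{1,\frac{\sqrt v}N\Big\}.
\]
The upper bound is achieved using only the measurement $m$.
\end{corollary}

\textit{Proof.} The lower bound is Theorem~\ref{th2}. If $\sqrt v\le N$, average \eqref{res1} and \eqref{res2} over $[0,T]$. Otherwise take $u=0$, which gives $P_T\le1$. \hfill$\square$

In this range of parameters, the optimal cost tends to zero as $N\to\infty$ exactly when $v=o(N^2)$. The first inequality in \eqref{floor} holds for each fixed $\beta$, even one known to the controller. Hence an unknown drift with $v\le1$ raises the optimal cost by at most a constant factor.

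\section{Conclusion}

For the ensembles considered here, the phase shift of the stimulation does not have to be found. Two conjugations turn the unknown response into a repulsive coupling. The resulting linear feedback desynchronizes the ensemble from any initial phases and holds it at the finite-size level while the response changes. Drift nevertheless has a price, because information about the response can be obtained only by stimulating. For the Kuramoto model this price is of order $\sqrt v/N$ as long as $v\le N^2$, and observing every oscillator does not lower its order.

Our results have several restrictions. The coupling is weak, the units are periodic and nearly identical, and the noise acts on the phases. The frequency must be known to within the scale of the coupling. The drift may be adversarial, but it must not react to the random numbers of the controller. Since Eq.~\eqref{act} amplifies a difference of two measurements, measurement errors become more costly as the drift gets faster; a bound is given at the end of the Appendix. We have not optimized the constants. Chaotic bursting units, and the sharp constant in Corollary~\ref{cor}, are left open.

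\appendix
\section{Computing the effect of one cycle}

Here we prove Lemma~\ref{cycle}. Put $y=|X|+|u|$.

\subsection{Rough bounds}

By (A1), $d|r_j|/dt\le-\Omega|r_j|/L+Ly$. Hence, for $t\ge s$,
\begin{equation}\label{R}
R(t)\le e^{-\Omega(t-s)/L}R(s)+L\int_s^te^{-\Omega(t-t')/L}\,y(t')\,dt' .
\end{equation}
As long as $R\le1$, we have $|X|,|a_n|,|a_n'|\le L$. Thus $y\le C\tau^{-1/4}$ in the first three windows of each cycle, and $y\le C\tau^{-3/4}$ in the fourth. Since $\tau^{-3/4}/\Omega\le\eta\tau^{1/4}$, the region $R\le1$ is invariant for small $\eta$. Applying \eqref{R} from $s=-1$ gives $R(0)\le C/\Omega$, so that $w_0\le C$. It also gives
\begin{equation}\label{Rsup}
R(t)\le C\eta\tau^{1/4}\qquad(t\ge0).
\end{equation}

From now on we consider cycle $k$. Since $\Omega t_k\in2\pi\mathbb Z$, we may shift time so that the cycle is $[0,4\tau]$ and $W_j(0)=0$. We abbreviate $\rho=\rho_k$, $\nu=\nu_k$, $\hat b_l=\hat b_l(0)$, and $Z_l=Z_l(\varphi(0))$. Then $Z_0=1$, and $\|Z_l\|\le|l|\rho$ for $l\ne0$.

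We introduce the free phases, and their distance from the true ones:
\[
\varphi_j^0(t)=\varphi_j(0)+\omega_jt+\sqrt{2D}\,W_j(t),\qquad
\Delta(t)=\max_j|\varphi_j(t)-\varphi_j^0(t)|\le L\int_0^ty\,ds .
\]
Let
\[
\delta_j=\Omega^{-1}+\sup_{0\le t\le4\tau}\big(R(t)+\Delta(t)+|\varphi_j^0(t)-\varphi_j(0)|\big).
\]
By (A1) and (A2),
\begin{equation}\label{freeze}
|p_j(x_j(t))-p(\Omega t+\varphi_j(0))|+|b_j(t,x_j(t))-b(t,\Omega t+\varphi_j(0))|\le C\delta_j .
\end{equation}

Doob's inequality gives $\E_k\sup_t|\varphi_j^0(t)-\varphi_j(0)|^2\le C\tau$, and on $[0,3\tau]$ we have $\Delta\le C\tau^{3/4}$. Comparing $m(t+2\tau)$ with $m(t)$ for $t\in I_1$ and using \eqref{Rsup}, we obtain $\E_k|a_n'-a_n|^2\le C\tau^{1/2}$. Therefore $\E_k\sup_tu^2\le C/\tau$ and $\E_k\sup_t\Delta^2\le C\tau$ over the whole cycle. With \eqref{small} and \eqref{Rsup}, this proves the first of the bounds
\begin{equation}\label{prod}
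\E_k\delta_j^2\le C\eta^2\tau^{1/2},\qquad
\big\|\E_k[\delta_j|Y|]\big\|\le C\eta\tau^{1/4}\|Y\| .
\end{equation}
The second holds for any random variable $Y$, by the conditional Cauchy--Schwarz inequality.

\subsection{Bounds proportional to $\rho$}

For deterministic functions $\phi_j$ with $C^2$ norms at most one,
\begin{equation}\label{free}
\Big\|\frac1N\sum_j\big[\phi_j(\varphi_j^0(t))-\phi_j(\varphi_j(0))\big]\Big\|\le C\sqrt\tau\,\rho .
\end{equation}
Indeed, the terms are conditionally independent, so the conditional variance is at most $C\tau/N$. The conditional mean is $N^{-1}\sum_j\tilde\phi_j(\varphi_j(0))$, where
\[
\tilde\phi_j(\theta)=\E\,\phi_j\big(\theta+\omega_jt+\sqrt{2D}\,W_j(t)\big)-\phi_j(\theta).
\]
These functions have zero mean and Lipschitz constants at most $C\sqrt\tau$, which proves \eqref{free}. In the same way, $\|O(\varphi^0(t))\|\le C\rho$ for every collective variable, because its conditional mean is again a collective variable of $\varphi(0)$.

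Define
\[
X^*(t)=\frac1N\sum_jq(\Omega t+\varphi_j(0)),\qquad m^*(t)=\frac1N\sum_jh(\Omega t+\varphi_j(0)).
\]
Then $\|X^*(t)\|\le C\rho$. We pass from $X$ to $X^*$ in three steps.
\begin{itemize}
\item Replacing $x_j$ by $(\Omega t+\varphi_j^0(t),0)$ costs at most $C(\Delta+R)$.
\item Replacing $\varphi_j^0(t)$ by $\varphi_j(0)$ costs at most $C\sqrt\tau\rho$ in norm, by \eqref{free}.
\item Replacing $q_j$ by $q$ costs at most $C\rho/\Omega$ in norm, by (A2) and because the means of the functions $q_j(\cdot,0)-q$ sum to zero.
\end{itemize}
The same steps apply to $m$, up to a deterministic constant $m_1$. By \eqref{rho} and \eqref{R}, $\|R(t)\|\le\tau^{3/4}\rho+L\int_0^t\|y\|ds$. Hence
\begin{equation}\label{G}
\|X(t)-X^*(t)\|+\|m(t)-m^*(t)-m_1\|\le C\Big(\sqrt\tau\,\rho+\int_0^t\|y\|\,ds\Big).
\end{equation}
Gronwall's inequality then gives $\int_0^t\|y\|ds\le C\big(\tau\rho+\int_0^t\|u\|ds\big)$.

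We apply these bounds window by window. Over any window, the $n$th Fourier coefficient of $m^*$ is $\hat h_nZ_n$. On $I_1$ we have $u=0$, so
\begin{equation}\label{a}
\|a_n-\hat h_nZ_n\|\le C\sqrt\tau\,\rho .
\end{equation}
Thus $\|u\|\le C\tau^{-1/4}\rho$ on $I_2$, and $\int_0^{3\tau}\|y\|ds\le C\tau^{3/4}\rho$. By \eqref{G}, the bound \eqref{a} holds for $a_n'$ as well. Hence $\|a_n'-a_n\|\le C\sqrt\tau\rho$, and $\|u\|\le C\tau^{-1/4}\rho$ on $I_4$. Throughout the cycle we therefore have
\begin{equation}\label{all}
\|y\|\le C\tau^{-1/4}\rho,\qquad \|\Delta\|+\|R\|\le C\tau^{3/4}\rho,\qquad \|X-X^*\|\le C\sqrt\tau\,\rho .
\end{equation}
This proves \eqref{La}.

Returning to \eqref{R}, we get $\|R(t)\|\le(e^{-\Omega t/L}+C\eta)\tau^{3/4}\rho$. Consequently
\begin{equation}\label{Rav}
\|R(4\tau)\|+\frac1\tau\int_0^{4\tau}\|R\|\,dt\le C\eta\tau^{3/4}\rho ,
\end{equation}
which proves \eqref{Lw}.

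Finally, \eqref{free} and \eqref{all} give $\|Z_l(\varphi(t))-Z_l\|\le Cl^2\sqrt\tau\rho$. Since $Z_l$ is determined at the start of the cycle, \eqref{prod} gives
\[
\big\|Z_l\big(e^{-il\varphi_j(t)}-e^{-il\varphi_j(0)}\big)\big\|\le|l|\,\|Z_l\delta_j\|\le Cl^2\eta\rho .
\]
Summing with the weights $|c_l|$ proves \eqref{Lb}.

\subsection{The echo}

Put $U_{-n}=\overline{U_n}$ and $U'_{-n}=\overline{U'_n}$. To leading order, the probe displaces phase $j$ by
\begin{equation}\label{kick}
\chi_j=\int_{I_2}b(0,\Omega t+\varphi_j(0))\,u\,dt=\tau\sum_{0<|l|\le M}\overline{\hat b_l}\,U_l\,e^{-il\varphi_j(0)} .
\end{equation}
More precisely, \eqref{freeze} shows that for $t\in I_3$,
\[
|\varphi_j(t)-\varphi_j^0(t)-\chi_j|\le C\int_0^{3\tau}|X|\,ds+C(\nu+\delta_j)\int_{I_2}|u|\,ds .
\]
We compare $m$ with the free signal
\[
m^0(t)=m_0+\frac1N\sum_jh_j(\Omega t+\varphi_j^0(t),0).
\]
On $I_1$ we have $|m-m^0|\le C\big(R+\int_0^\tau|X|ds\big)$. On $I_3$ we apply the mean value theorem in the phase. At the intermediate point, $\partial_\theta h_j(\cdot,0)$ differs from $h'(\Omega t+\varphi_j(0))$ by at most $C\delta_j$. The leading part of $m-m^0$ on $I_3$ is therefore $N^{-1}\sum_jh'(\Omega t+\varphi_j(0))\chi_j$.

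Let $d_n$ be the value of $a_n'-a_n$ computed from $m^0$ in place of $m$. Taking Fourier coefficients, we obtain
\begin{equation}\label{echo}
a_n'-a_n=d_n+in\tau\,\hat h_n\sum_{0<|l|\le M}\overline{\hat b_l}\,U_l\,Z_{n-l}+\mathcal E_n,
\end{equation}
where
\[
|\mathcal E_n|\le C\Big[\frac1\tau\int_0^{3\tau}R\,dt+\int_0^{3\tau}|X|\,dt+\Big(\nu+\frac1N\sum_j\delta_j\Big)\int_{I_2}|u|\,dt\Big].
\]
By \eqref{Rav}, \eqref{La}, and \eqref{prod},
\[
\big\|\E_k|\mathcal E_n|\big\|\le C(\eta+\nu)\tau^{3/4}\rho .
\]

The quantities $d_n$ and $a_n$ depend only on the state at the start of the cycle and on the Wiener processes. They are therefore independent of $\sigma_1,\dots,\sigma_M$. For $1\le n,l\le M$ we have $\E\sigma_n=\E\sigma_n\sigma_l=0$, and $\E\sigma_n\overline{\sigma_l}=\mathbf 1_{l=n}$. It follows that
\[
\E_k[\sigma_n\overline{d_n}]=0,\qquad
\E_k[\sigma_n\overline{U_l}]=\tau^{-1/4}\,\mathbf 1_{l=n}\,\E_ka_n\quad(0<|l|\le M).
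\]
Thus only the term $l=n$ of the sum in \eqref{echo} contributes to $\E_kU_n'$. Its factor $Z_0=1$ does not depend on the state of the ensemble. Inserting \eqref{echo} into \eqref{act} and using \eqref{a}, we find
\begin{equation}\label{mean}
\big\|\E_kU'_l-4igl\,\hat b_l|\hat h_l|^2Z_l\big\|\le C(\eta+\nu)\rho\qquad(0<|l|\le M).
\end{equation}
The case $l<0$ follows from the case $l>0$ by conjugation.

\subsection{The mean displacement}

By \eqref{freeze}, \eqref{prod}, and \eqref{all},
\[
\E_k\int_0^{4\tau}V_j\,dt=\int_0^{4\tau}p(\Omega t+\varphi_j(0))\cdot X^*(t)\,dt
+\int_0^{4\tau}b(t,\Omega t+\varphi_j(0))\,\E_ku(t)\,dt
\]
up to an error of norm at most $C\eta\tau\rho$. The first integral runs over whole periods and equals
\[
4\tau\sum_{l\ne0}\overline{\hat p_l}\cdot\hat q_l\,Z_le^{-il\varphi_j(0)} .
\]
In the second integral, $\E_ku=0$ on the first three windows, because $\E\sigma_n=0$. On $I_4$ we have $\|\E_ku\|\le C\rho$ by \eqref{mean}, so replacing $b(t,\cdot)$ by $b(0,\cdot)$ costs at most $C\nu\tau\rho$. We evaluate the remaining integral as in \eqref{kick} and use \eqref{mean}. This gives
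\[
4\tau\sum_{0<|l|\le M}igl\,|\hat b_l\hat h_l|^2Z_le^{-il\varphi_j(0)}
\]
up to an error of norm at most $C(\eta+\nu)\tau\rho$. The two main terms add up to $4\tau F_j^k(\varphi(0))$. This proves \eqref{Lc} and completes the proof of Lemma~\ref{cycle}. \hfill$\square$

\subsection{Measurement errors}

Suppose that a deterministic signal of magnitude at most $\mu\le\sqrt\tau$, such as the rhythm of a neighboring population, is added to $m$. Add $\mu^2/\tau$ to $\rho_k^2$ in \eqref{rho} and include the signal in $m^0$. The rough bounds are unchanged because $\mu\le\sqrt\tau$. Estimate \eqref{G} remains valid because $\mu\le\sqrt\tau\rho$, and $d_n$ and $a_n$ are still independent of the $\sigma_l$. Lemma~\ref{cycle} therefore holds as stated. Theorem~\ref{th1} then holds with $1/N$ replaced by $1/N+\mu^2/\tau$.

\end{document}
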